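\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{target}[thm]{Target}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{Exponentially Many Spurious Optima in\\ Burer--Monteiro Factorization with a Gaussian Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Burer--Monteiro method replaces the Max-Cut semidefinite program with a nonconvex problem over $n$ unit vectors in $\R^p$. In practice, $p$ is often a constant. All local maxima are then nearly optimal, but it has remained open whether a large constant $p$ removes the spurious ones when the cost matrix is random.

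We prove that it does not. For every sufficiently large fixed $p$, a Gaussian cost produces at least $\exp(cn/p^2)$ mutually distant local maxima with high probability. Each is worse than the best rank-$p$ solution by an amount linear in $n$, and each is surrounded by a barrier whose height is linear in $n$. For spins with many components, this establishes the exponential abundance of metastable states that Bray and Moore predicted in 1981. It does so for typical instances, and not only in expectation.

The proof is a second-moment argument in which the overlap of two configurations is a $p\times p$ matrix. A nonlinear change of variables and the Golden--Thompson inequality reduce the resulting variational problem to the sign of an explicit cubic.
\end{abstract}

\begin{IEEEkeywords}
Burer--Monteiro factorization, over-parametrization, spurious local optima, nonconvex optimization, vector spin glasses
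\end{IEEEkeywords}

\section{Introduction}

Semidefinite programs (SDPs) with a unit diagonal arise in clustering, synchronization and inference in graphical models. Large instances are commonly attacked through the factorization~\cite{BM}
\begin{equation}\label{eq:bm}
\max_{V\in\M}\ H_W(V):=\frac1n\langle V,WV\rangle,\qquad
\M:=\{V\in\R^{n\times p}:\text{every row of $V$ has unit norm}\}.
\end{equation}
For $p=1$, this is a combinatorial problem. Each additional column opens new directions of ascent, so~\eqref{eq:bm} is a standard test of the idea that over-parametrization removes bad local optima.

We take $W$ from the Gaussian orthogonal ensemble (GOE). This is the null model of $\mathbb{Z}_2$ synchronization. With this choice,~\eqref{eq:bm} is also the ground-state problem of the Sherrington--Kirkpatrick model with $p$-component spins.

\textbf{In brief.} However large the constant $p$, a typical instance of~\eqref{eq:bm} has exponentially many local maxima that are not global, and these maxima are stable under small perturbations of $W$.

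\subsection{Tight Relaxations and Benign Landscapes}

Two questions about~\eqref{eq:bm} should be kept apart.
\begin{enumerate}
\item ({\sc Tightness}) Does the optimal value of~\eqref{eq:bm} equal that of the SDP?
\item ({\sc Landscape}) Is every local maximizer of~\eqref{eq:bm} a global maximizer of~\eqref{eq:bm}?
\end{enumerate}
If $p(p+1)/2>n$, both answers are positive for almost every $W$~\cite{BVB}. For small $p$, a failure of tightness says nothing about the landscape. For example, the best rank-$p$ approximation of a matrix is rarely exact, yet that problem has no spurious local optima. This paper concerns the second question.

\subsection{Scope and Contributions}

\begin{thm}[{\sc Simplified main result, Theorem~\ref{thm:main}}]
There are absolute constants $c>0$ and $p_0$ such that the following holds for every fixed $p\ge p_0$. With probability tending to one as $n\to\infty$, problem~\eqref{eq:bm} has at least $\exp(cn/p^2)$ local maximizers, distinct modulo rotations, whose values are below the optimal value of~\eqref{eq:bm} by at least $c/p^2$.
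\end{thm}

{\sc Technical novelty.} The exponent $1/p^2$ is what remains after terms of order $p$ cancel. A second-moment argument must resolve this cancellation uniformly over all $p\times p$ overlap matrices, including those for which the two configurations nearly coincide in some directions. We parametrize the conditioning of $W$ by the \emph{symmetric} solution of a Lyapunov equation. The associated change of variables is then injective, and its Jacobian is controlled by the Golden--Thompson inequality. No asymptotics of random determinants are needed.

\subsection{Approach and Organization of the Paper}

Sections~\ref{sec:setup} and~\ref{sec:target} give the setup. Section~\ref{sec:planted} plants an approximate stationary point in $W$ and shows that a barrier surrounds it. Section~\ref{sec:pairs} bounds the second moment of the planted model. Section~\ref{sec:main} transfers the conclusion to a typical $W$. The three supporting propositions are proved in the appendices.

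\section{Related Work}

The closest guarantee at constant rank is due to Mei, Misiakiewicz, Montanari and Oliveira~\cite{MMMO}. For a GOE cost, it places every local maximum of~\eqref{eq:bm} within $O(1/p)$ of the normalized SDP value. As they note, it does not exclude spurious maxima inside this window. Constant ranks perform well in experiments~\cite{JMR}. They are also covered by theory when the cost carries a strong planted signal~\cite{BBV} or has small rank-width~\cite{Wu}.

The known negative results use constructed costs. Waldspurger and Waters~\cite{WW} give a set of bad costs of positive Lebesgue measure when $p(p+1)/2+p\le n$. O'Carroll, Srinivas and Vijayaraghavan~\cite{OSV} give bad costs up to $p=n/2$. Neither result concerns a typical cost. The rank of SDP solutions, which governs tightness, is a separate subject; see~\cite{Rank} for recent work.

In physics, Bray and Moore~\cite{BrM} predicted by a nonrigorous calculation that vector spin glasses have exponentially many metastable states; see also~\cite{YM}. For $p=1$, the expected number of single-flip optima is computed in~\cite{ADLO}, and second-moment results appear in~\cite{MSS,DGZ}. For pure spin glasses on a single sphere, the first and second moments are treated in~\cite{ABC,Subag}. We know of no earlier proof, for any large fixed $p$, that~\eqref{eq:bm} typically has even one spurious local maximum.

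Several of our tools have precedents. Boosting a subexponential probability by concentration is due to Frieze~\cite{Frieze}. The comparison of planted and null models follows~\cite{AC}, and a stationary point is planted in~\cite{Huang}. Local convexity is derived from the Sudakov--Fernique inequality, after conditioning on stationarity, in~\cite{CFM}.

\section{Nonconvex Optimization Problem}\label{sec:setup}

The symmetric matrix $W\in\R^{n\times n}$ has density proportional to $\exp(-n\|W\|_\F^2/4)$. Its spectrum converges to the semicircle law on $[-2,2]$, and its operator norm $\|W\|$ converges to $2$. Since $H_W(VO)=H_W(V)$ for orthogonal $O$, we measure distances by
\[
\dist(V,V'):=\min_{O\in O(p)}\|V'O-V\|_\F/\sqrt n .
\]

Throughout, $p$ is fixed and sufficiently large. The letters $c,C$ and the constants in $O(\cdot)$ are absolute. We write $o(1)$ for a term that vanishes as $p\to\infty$, uniformly in all other variables. The symbols $o_n(1)$ and $o(n)$, and the phrase ``with high probability'', refer to $n\to\infty$ with $p$ fixed. The centered Gaussian law with covariance $\Sigma$ is $\gamma_\Sigma$.

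Besides Sanov's theorem and Gaussian concentration and isoperimetry, we use three standard inequalities.
\begin{itemize}
\item (Sudakov--Fernique) If Gaussian processes $X,X'$ have the same means and $\E(X_s-X_u)^2\le\E(X'_s-X'_u)^2$ for all $s,u$, then $\E\sup X\le\E\sup X'$.
\item (Golden--Thompson) For symmetric $A,B$, we have $\tr e^{A+B}\le\tr(e^Ae^B)$.
\item (Hoffman--Wielandt) The ordered spectra of symmetric $A,B$ differ by at most $\|A-B\|_\F$ in Euclidean norm.
\end{itemize}

\section{Target}\label{sec:target}

\begin{target}\label{target}
Call a local maximizer of~\eqref{eq:bm} spurious if it is not a global maximizer of~\eqref{eq:bm}. For a large constant $p$, decide whether a typical GOE cost has spurious local maximizers, and whether it has exponentially many.
\end{target}

\section{A Planted Model}\label{sec:planted}

We begin with a Lipschitz substitute for the map $x\mapsto\sqrt p\,x/|x|$. Set
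\[
L:=\log p,\qquad \sigma:=p^{-20},\qquad r:=p^{-3}.
\]
For $x\in\R^p$, let $h(x)$ be the point of $[1-L/\sqrt p,\,1+L/\sqrt p]$ nearest to $|x|/\sqrt p$. With $x\sim\gamma_{I_p}$, define
\[
\phi(x):=\frac{c_0\,x}{h(x)},\qquad k:=\frac1p\E\langle x,\phi(x)\rangle,\qquad \e:=1-k^2,
\]
where $c_0>0$ is chosen so that $\E\phi\phi^\top=(1-\sigma^2)I$.

The clipping in $h$ is active with probability at most $Ce^{-cL^2}$, which is smaller than every power of $p$. Also $\E|x|/\sqrt p=1-1/(4p)+O(p^{-2})$. Hence
\begin{equation}\label{eq:mom1}
c_0=1+O(\sigma^2),\quad \e=\frac1{2p}+O(p^{-2}),\quad \E h=k+O(\sigma^2),\quad
\E\Big|\frac{\phi(x)}{\sqrt p}-\frac{x}{|x|}\Big|^2=O(\sigma^4).
\end{equation}
The map $\phi$ is the gradient of a convex function. Its derivative $D$ has the eigenvalue $c_0/h$ on $x^\perp$. In the direction of $x$, the eigenvalue is $c_0/h$ if the clipping is active and zero otherwise. Thus $0\preceq D\preceq2I$. Gaussian integration by parts and $\E|x|^{-2}=1/(p-2)$ give
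\begin{equation}\label{eq:mom2}
\E D=kI,\qquad (1-\tfrac1p)\E h^{-1}=k+O(\sigma^2),\qquad (1-\tfrac1p)\E h^{-2}=1+2\e+O(\e^2).
\end{equation}

Fix $t\in\{0.95,0.97\}$ and put $\tau:=\sqrt{1-t\e^2}$. The parameter $t$ sets the value of the maxima that we construct.

\begin{defn}[{\sc Trap}]
A point $V\in\M$ is a $t$-trap of $W$ if, for all $V'\in\M$,
\begin{align*}
H_W(V')&\le H_W(V)-p^{-9} &&\text{when }\dist(V,V')=r,\\
|H_W(V')-2\tau k|&\le p^{-5} &&\text{when }\dist(V,V')\le r.
\end{align*}
\end{defn}

Let $G\in\R^{n\times p}$ have independent standard Gaussian entries. Let $\Phi$ be obtained by applying $\phi$ to each row of $G$, and let $V(G)\in\M$ be obtained by normalizing each row. Put
\[
Z:=\tau(G+k\Phi).
\]
Call $G$ \emph{typical} if the empirical law of its rows is within $2$-Wasserstein distance $\delta_n$ of $\gamma_{I_p}$. Here $\delta_n\to0$ so slowly that $G$ is typical with high probability.

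Given $G$, the \emph{planted law} of $W$ is the GOE conditioned on
\begin{equation}\label{eq:plant}
W\Phi+\sigma\Xi=Z,
\end{equation}
where $\Xi$ is an independent standard Gaussian matrix. If $q$ denotes the density of $\sigma\Xi$, the planted law has density
\[
\varrho(G,W):=\frac{q(Z-W\Phi)}{\E_W\,q(Z-W\Phi)}
\]
with respect to the GOE. Finally, let $\mathcal W:=\{W:-3I\preceq W\preceq(2+\e/2)I\}$.

\begin{prop}[{\sc The planted point is a trap}]\label{prop:trap}
Uniformly over typical $G$, with high probability under the planted law, $W\in\mathcal W$ and $V(G)$ is a $t$-trap of $W$.
\end{prop}

Each row of $Z$ is parallel to the same row of $\Phi$, so~\eqref{eq:plant} makes $V(G)$ nearly stationary. Appendix~\ref{app:trap} shows that the objective curves downward around it, with curvature at least $c(1-t)\e^2$. This is why we need $t<1$.

\section{Pairs of Planted Points}\label{sec:pairs}

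Let $\nu$ be a law of $g=(x,x')\in\R^{2p}$, and write $\phi(g):=(\phi(x),\phi(x'))$. For a symmetric matrix $a\in\R^{2p\times2p}$, define $w:=g-a\phi(g)$ and
\[
R:=\E_\nu\, xx'^\top,\qquad S:=\E_\nu\,\phi\phi^\top+\sigma^2I,\qquad \Gamma:=\E_\nu\, ww^\top .
\]

\begin{defn}[{\sc Admissible pair}]
The pair $(\nu,a)$ is admissible if $x$ and $x'$ are each standard Gaussian under $\nu$, and
\begin{equation}\label{eq:adm}
-3I\preceq a\preceq\e I,\qquad (\e I-a)S+S(\e I-a)\succeq0 .
\end{equation}
Its exponent is
\[
\Psi(\nu,a):=-\KL(\nu\|\gamma_{I_{2p}})-\frac12\log\det S-\frac{\tau^2}2\Theta,
\qquad \Theta:=\tr(S^{-1}\Gamma)-2p+2k\tr a+\tr a^2 .
\]
\end{defn}

\begin{prop}[{\sc Second moment}]\label{prop:second}
Let $G,G'$ be independent standard Gaussian matrices, and let $W$ be an independent GOE matrix. For $0\le s_0<1$, let $\mathcal A$ be the event that $G$ and $G'$ are typical, $W\in\mathcal W$, and $\|G^\top G'/n\|_\F^2\ge s_0p$. Then
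\[
\limsup_{n\to\infty}\frac1n\log\E\big[1_{\mathcal A}\,\varrho(G,W)\varrho(G',W)\big]
\le\sup\big\{\Psi(\nu,a):(\nu,a)\text{ admissible},\ \|R\|_\F^2\ge s_0p\big\}.
\]
\end{prop}

The proof is in Appendix~\ref{app:second}. The next result is the core of the paper.

\begin{prop}[{\sc Correlated pairs are rare}]\label{prop:var}
Every admissible pair satisfies $\Psi(\nu,a)\le-c\,\e^3\|R\|_\F^2$.
\end{prop}

\emph{Proof sketch.} A change of variables from $g$ to $w$ bounds $\Psi$ by a spectral function of $a$, plus a small multiple of $\Theta$, minus the relative entropy of $w$ from a Gaussian. If $\Psi$ is not already very negative, then $\nu$ is nearly Gaussian and $a$ is nearly determined by the singular values of $R$. Each singular value contributes a cubic, which is negative for $t\ge0.95$. Appendix~\ref{app:var} gives the complete proof.

\section{Main Result}\label{sec:main}

We now combine the three propositions. For each $W$, define a measure on $\R^{n\times p}$ by
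\[
m_W(dG):=1\{G\text{ typical},\ W\in\mathcal W,\ V(G)\text{ is a $t$-trap of }W\}\ \varrho(G,W)\,\mathbb P(dG),
\]
and let $|m_W|$ be its total mass. Let $W$ follow the GOE. Proposition~\ref{prop:trap} gives $\E|m_W|\to1$. Propositions~\ref{prop:second} and~\ref{prop:var}, with $s_0=0$, give $\E|m_W|^2\le e^{o(n)}$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\mathbb P(|m_W|\ge1/2)\ge e^{-o(n)} .
\end{equation}

Call $G$ and $G'$ \emph{correlated} if $\|G^\top G'/n\|_\F^2\ge p/9$. The same two propositions, with $s_0=1/9$, give an absolute constant $c_1>0$ such that
\[
\E\,(m_W\otimes m_W)(\text{correlated pairs})\le e^{-2c_1n/p^2}
\]
for large $n$. Combine Markov's inequality with~\eqref{eq:PZ}. With probability at least $e^{-o(n)}$, the matrix $W$ is such that two independent samples from $m_W/|m_W|$ are correlated with probability at most $4e^{-c_1n/p^2}$. For such $W$, a union bound yields $\mathcal N:=\lceil e^{c_1n/(3p^2)}\rceil$ samples, no two of which are correlated.

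If typical $G,G'$ are not correlated, the nuclear norm of $G^\top G'/(np)$ is at most $1/3$. Hence $\dist(G/\sqrt p,G'/\sqrt p)^2\ge4/3-o_n(1)$. Since $\|V(G)-G/\sqrt p\|_\F^2\le Cn/p$, we get $\dist(V(G),V(G'))\ge1.1$.

Let $\mathcal G_t$ be the closed set of matrices that have $\mathcal N$ $t$-traps at mutual distances at least $1.1$. We have shown that $\mathbb P(\mathcal G_t)\ge e^{-o(n)}$. In the Frobenius geometry, $\sqrt{n/2}\,W$ is a standard Gaussian vector. By isoperimetry, except with probability exponentially small in $n$, there is $W_t\in\mathcal G_t$ with $\|W-W_t\|_\F\le p^{-10}$. In that case, $|H_W-H_{W_t}|\le p^{-10}$ on all of $\M$. We apply this to both values of $t$.

Around each of the $\mathcal N$ traps of $W_{0.97}$, maximize $H_W$ over the closed ball of radius $r$. On the boundary of the ball, $H_W$ is below its value at the center by at least $p^{-9}-2p^{-10}\ge p^{-10}$. The maximizer is therefore interior, and so it is a local maximizer of~\eqref{eq:bm}. Any path from it to a better point must cross the boundary.

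The values of these local maximizers are at most $2k\sqrt{1-0.97\e^2}+2p^{-5}$. On the other hand, a trap of $W_{0.95}$ shows that $\max_\M H_W\ge2k\sqrt{1-0.95\e^2}-2p^{-5}$. The difference is $(0.005+o(1))/p^2$. We have proved the following theorem, which achieves Target~\ref{target}.

\begin{thm}[{\sc Main result}]\label{thm:main}
There are absolute constants $c>0$ and $p_0$ such that, for every $p\ge p_0$, there is $c_p>0$ with the following property. For all sufficiently large $n$, with probability at least $1-e^{-c_pn}$, problem~\eqref{eq:bm} has local maximizers $V_1,\dots,V_{\mathcal N}$, with $\mathcal N\ge\exp(cn/p^2)$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\dist(V_i,V_j)\ge1$ whenever $i\ne j$;
\item $H_W(V_i)\le\max_\M H_W-1/(300p^2)$ for every $i$;
\item every continuous path in $\M$ from $V_i$ to a point of larger value passes through a point of value at most $H_W(V_i)-p^{-10}$.
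\end{enumerate}
\end{thm}

\begin{remark}[{\sc Scale}]
The objective $H_W$ is divided by $n$. For $\langle V,WV\rangle$, the loss in (ii) and the barrier in (iii) are both linear in $n$. The benchmark in (ii) is the best rank-$p$ point, so this loss comes on top of any gap between~\eqref{eq:bm} and the SDP.
\end{remark}

\begin{remark}[{\sc What is not claimed}]
We have not made $p_0$ explicit, and the theorem does not cover $2\le p<p_0$. It gives a lower bound on the number of local maxima and does not identify the exact exponential rate. It also does not say which of these maxima, if any, attract a randomly initialized algorithm.
\end{remark}

\section{Final Thoughts}

At a large constant rank, over-parametrization makes every local maximum good~\cite{MMMO} while exponentially many of them remain spurious. Two questions follow. Is there a matching upper bound $\exp(Cn/p^2)$ on their number? And how quickly must $p$ grow with $n$ for the spurious maxima to disappear? In particular, it would be interesting to know whether the landscape becomes benign before the factorization becomes tight.

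\appendices

\section{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

Fix a typical $G$. Let $U:=\Phi(\Phi^\top\Phi)^{-1/2}$, $P:=UU^\top$ and $P^\perp:=I-P$. Before conditioning, $P^\perp WP^\perp$ is independent of $(W\Phi,\Xi)$. It therefore keeps both its law and this independence under~\eqref{eq:plant}.

The covariance of $W\Phi+\sigma\Xi$ is at least $\sigma^2I$. Its inverse quadratic form at $Z$ equals $\tau^2(1+k^2)np+o(n)$; see the computation of~\eqref{eq:single} below. This quantity bounds the squared norm of the conditional mean of $\Xi$. The conditional covariance of $\Xi$ is at most the identity. Hence, with high probability,
\begin{equation}\label{eq:resid}
\|W\Phi-Z\|_\F\le3\sigma\sqrt{np}.
\end{equation}

\emph{The spectrum.} Typicality and~\eqref{eq:resid} give
\[
U^\top WU=(2-\e)I+O(\e^2),\qquad \|P^\perp WU\|^2\le\e+O(\e^2),
\]
with errors in operator norm. In particular, $W\succeq-3I$ with high probability.

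Let $z:=2+\e/2$, and let $W_\perp$ be the restriction of $P^\perp WP^\perp$ to the range of $P^\perp$. With high probability, $z-W_\perp\succ0$. By rotational invariance, the compression of $(z-W_\perp)^{-1}$ to the range of $P^\perp WU$ converges to a scalar. This scalar is the Stieltjes transform of the semicircle law at $z$, which is less than one. The Schur complement of $z-W_\perp$ in $z-W$ is thus at least $(3\e/2-\e-O(\e^2))I\succ0$. So $W\in\mathcal W$ with high probability.

\emph{The value.} Write $V=V(G)$, with rows $v_i$. Then $Z=\Lambda\Phi$, where $\Lambda$ is diagonal with entries $\lambda_i=\tau(h_i/c_0+k)$, and $h_i$ is the value of $h$ on the $i$th row of $G$. By~\eqref{eq:mom1} and~\eqref{eq:resid},
\begin{equation}\label{eq:stat}
\|(W-\Lambda)V\|_\F\le C\sigma\sqrt n .
\end{equation}
Every $V'\in\M$ satisfies $\langle V',\Lambda V'\rangle=\sum_i\lambda_i=n(2\tau k+O(\sigma))$. Expanding $\langle V',(W-\Lambda)V'\rangle$ around $V$ gives $|H_W(V')-2\tau k|\le C(r^2+\sigma)$ whenever $\dist(V,V')\le r$. This is the second property of a trap.

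\emph{The barrier.} Let $\dist(V,V')=r$, and rotate $V'$ so that $\|V'-V\|_\F=r\sqrt n$. Then $V^\top V'$ is symmetric. Put
\[
M:=\frac pnV^\top(V'-V),\qquad Y:=V'-V-VM,\qquad \Omega:=\frac1nY^\top Y .
\]
The matrix $M$ is symmetric. Since $V^\top V/n=I/p+o_n(1)$, we have $V^\top Y=o(n)$ and
\begin{equation}\label{eq:split}
\tr\Omega+\|M\|_\F^2/p=r^2+o_n(1).
\end{equation}
By~\eqref{eq:mom1}, also $\|PY\|_\F\le C\sigma\sqrt n$. Complete $P^\perp WP^\perp$ to a GOE matrix $W'$ using fresh randomness. Then~\eqref{eq:stat} gives, uniformly in $V'$,
\begin{equation}\label{eq:diff}
H_W(V')-H_W(V)=\frac1n\langle Y,(W'-\Lambda)Y\rangle+O(\sigma).
\end{equation}

First fix $(\Omega,M)$. Let $X\in\R^{n\times p}$ have independent rows $\xi_i\sim\gamma_\Omega$. Take $Y,Y'$ with the same Gram matrix $n\Omega$. The variance of $2\langle X,Y-Y'\rangle$ exceeds that of $\langle W',YY^\top-Y'Y'^\top\rangle$ by $4\|n\Omega-Y^\top Y'\|_\F^2/n\ge0$. By Sudakov--Fernique, we may replace $\langle Y,W'Y\rangle$ by $2\langle X,Y\rangle$ when bounding the expected supremum of~\eqref{eq:diff}.

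Write $\lambda_i=\chi+\mu_i$, where $\chi:=\tau k-\e$ and $\mu_i:=\tau h_i/c_0+\e$. The part $\chi$ contributes $-\chi\tr\Omega$. In the remaining part, we maximize over each row separately. With $e:=Mv+\xi/\mu$,
\[
\max_{|v'|=1}\big\{2\langle\xi,v'-v-Mv\rangle-\mu|v'-v-Mv|^2\big\}
=\frac{|\xi|^2}\mu-\mu(|v+e|-1)^2\le\frac{|\xi|^2}\mu-\mu\langle v,e\rangle^2+C|e|^3 .
\]
Now average over $\xi$ and over the rows. In the limit, $v$ is uniform on the sphere and independent of $\mu$, and $\E|e|^3\le Cr^3$ by~\eqref{eq:split}. The expected supremum is therefore at most
\[
\big[(1-\tfrac1p)\E\mu^{-1}-\chi\big]\tr\Omega-\E\mu\cdot\E(v^\top Mv)^2+Cr^3+o_n(1).
\]
Expanding $\mu^{-1}$ to second order in $\e$ and using~\eqref{eq:mom2}, we find
\[
(1-\tfrac1p)\E\mu^{-1}-\chi=\frac k\tau-\e(1+2\e)+\e^2-\tau k+\e+o(1)\e^2=(t-1+o(1))\e^2 .
\]
Moreover, $\E(v^\top Mv)^2\ge2\|M\|_\F^2/(p(p+2))$. By~\eqref{eq:split}, the expected supremum is at most $-c\e^2r^2+Cr^3\le-cp^{-8}$.

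Finally, cover the bounded set of pairs $(\Omega,M)$ by finitely many small cells, whose number depends only on $p$. Within a cell, changing the positive factor in the polar decomposition of $Y$ makes its Gram matrix equal to that of a fixed representative. If the cells are small enough, this change and the change in $M$ affect both Gaussian processes by at most $\sigma n$. Gaussian concentration and a union bound over the cells show that, with high probability,~\eqref{eq:diff} is at most $-cp^{-8}+O(\sigma)\le-p^{-9}$ for all $V'$ at distance $r$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:second}}\label{app:second}

We treat one and two copies together. Let $\Phi,Z\in\R^{n\times d}$, where $d=p$ for one copy and $d=2p$ for two concatenated copies. Put $Q:=\Phi^\top\Phi/n$, which is almost surely invertible, and
\[
S:=Q+\sigma^2I,\qquad U:=\Phi(nQ)^{-1/2},\qquad T:=U^\top Z/\sqrt n,\qquad B:=U^\top WU .
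\]
Let $P^\perp:=I-UU^\top$. The matrix $B$ has density proportional to $e^{-n\|B\|_\F^2/4}$ and is independent of $P^\perp WU$. Integrating out the latter, we obtain
\begin{equation}\label{eq:dens}
\E_W\,q(Z-W\Phi)=e^{o(n)}\det(2\pi S)^{-n/2}\,e^{-\|P^\perp ZS^{-1/2}\|_\F^2/2}\int e^{-nJ(B)}dB,
\end{equation}
where
\[
J(B):=\frac14\|B\|_\F^2+\frac1{2\sigma^2}\|T-BQ^{1/2}\|_\F^2 .
\]
The error is uniform over typical copies. If we insert $1\{W\in\mathcal W\}$ on the left, then~\eqref{eq:dens} holds as an upper bound with the integral restricted to $-3I\preceq B\preceq(2+\e/2)I$.

Let $A$ be the symmetric solution of the Lyapunov equation
\[
AQ+QA=Q^{1/2}BQ^{1/2},
\]
and put $F:=Q^{-1/2}AQ^{1/2}$. Then $B=F+F^\top$. It follows that $\|B\|_\F^2=2\|F\|_\F^2+2\|A\|_\F^2$ and $BQ^{1/2}=Q^{1/2}A+FQ^{1/2}$. Minimizing over $F$ as a free matrix gives
\begin{equation}\label{eq:ridge}
J(B)\ge\frac12\|A\|_\F^2+\frac12\|(T-Q^{1/2}A)S^{-1/2}\|_\F^2,
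\end{equation}
with equality if $F=(T-Q^{1/2}A)Q^{1/2}S^{-1}$. Consequently,
\begin{equation}\label{eq:energy}
\frac12\|P^\perp ZS^{-1/2}\|_\F^2+nJ(B)\ge\frac12\|(Z-\Phi A)S^{-1/2}\|_\F^2+\frac n2\|A\|_\F^2 .
\end{equation}

\emph{One copy.} Here $S\to I$ and $\Phi^\top G/n\to kI$. In the limit, the right side of~\eqref{eq:ridge} is minimized by $A=\tau kI$, and $B=2\tau kI$ attains equality. The Gaussian integral in~\eqref{eq:dens} equals its maximal integrand up to a factor $e^{o(n)}$. Thus
\begin{equation}\label{eq:single}
\E_W\,q(Z-W\Phi)=(2\pi)^{-np/2}\exp\big(-\tfrac12\tau^2(1+k^2)np+o(n)\big).
\end{equation}

\emph{Two copies.} Write $A=\tau(kI+a)$, so that the rows of $Z-\Phi A$ have the form $\tau(g-a\phi(g))$. Put $\theta:=1+\e/4$. The constraint $B\preceq2\theta I$ gives $(\theta I-A)Q+Q(\theta I-A)\succeq0$. Testing on eigenvectors of $A$ shows that $A\preceq\theta I$. Likewise, $A\succeq-\frac32I$. Since $\tau(k+\e)\ge\theta$, the matrix $a$ satisfies~\eqref{eq:adm}.

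Let $\nu_n$ be the empirical law of the rows of $[G,G']$. By~\eqref{eq:dens},~\eqref{eq:energy} and~\eqref{eq:single},
\[
\E_W\big[1_{\mathcal W}\,\varrho(G,W)\varrho(G',W)\big]\le e^{n\mathcal F(\nu_n)+o(n)},\qquad
\mathcal F(\nu):=\max_{a\text{ satisfying }\eqref{eq:adm}}\Big\{-\frac12\log\det S-\frac{\tau^2}2\Theta\Big\}.
\]
The function $\mathcal F$ is bounded above. It is upper semicontinuous in the second moments of $(g,\phi(g))$, because~\eqref{eq:adm} is a closed condition on a bounded set.

The couplings of two standard Gaussians form a weakly compact set, and $\nu_n$ approaches this set when $G,G'$ are typical. Along such measures, weak convergence implies convergence of second moments, because the marginals converge in the $2$-Wasserstein distance.

Fix $\delta>0$. Each coupling $\nu$ has a closed weak neighborhood on which the relative entropy is at least $\min\{\KL(\nu\|\gamma_I)-\delta,1/\delta\}$. We may shrink it so that, for large $n$, every typical $\nu_n$ in it satisfies $\mathcal F(\nu_n)\le\mathcal F(\nu)+\delta$ and has its overlap within $\delta$ of that of $\nu$. Take a finite subcover and apply Sanov's theorem to each member. Letting $\delta\to0$, and using compactness once more, proves the proposition. \hfill$\square$

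\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

Since $\|R\|_\F^2\le p$, we may assume that $\Psi\ge-\e^2$. In particular, $\nu$ has a density. The exponent is invariant under separate rotations of $x$ and $x'$. We may therefore take $R=\diag(\rho_1,\dots,\rho_p)$ with $1>\rho_1\ge\dots\ge\rho_p\ge0$. Put
\[
s:=\|R\|_\F^2/p,\qquad \Sigma:=\E_\nu\,gg^\top,\qquad \eta:=1-\tau^2=t\e^2 .
\]
Note that $\sigma^2I\preceq S\preceq2I$ and $\tr S=2p$, and that $g$, $\phi$ and $w$ are centered. In this appendix, $D$ is the block-diagonal derivative of $\phi(g)$.

\subsection*{Step 1: A change of variables}

For $0\le v\le2$, the map $g\mapsto g-va\phi(g)$ is injective. Indeed, suppose that two points have the same image, and let $\delta g,\delta\phi$ be the differences of $g$ and $\phi$ between them. Since $\phi$ is the $2$-Lipschitz gradient of a convex function,
\[
\tfrac12|\delta\phi|^2\le\langle\delta\phi,\delta g\rangle=v\langle\delta\phi,a\,\delta\phi\rangle\le2\e|\delta\phi|^2 .
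\]
Hence $\delta\phi=0$ and $\delta g=0$.

Let $\kappa(v)$ be the relative entropy of the law of $g-va\phi(g)$ with respect to $\gamma_S$. The change-of-variables formula gives
\begin{equation}\label{eq:kappa}
\kappa(v)=\KL(\nu\|\gamma_I)-\E_\nu\log\det(I-vaD)+\frac12\log\det S+\frac12\E_\nu|S^{-1/2}(g-va\phi)|^2-p .
\end{equation}
With $\kappa:=\kappa(1)$, we obtain the identity
\begin{equation}\label{eq:identity}
\Psi=-\kappa-\E_\nu\log\det(I-aD)-k\tr a-\frac12\tr a^2+\frac\eta2\Theta .
\end{equation}

\subsection*{Step 2: The Jacobian}

Let $(\alpha_j,e_j)$ be the eigenpairs of $a$. If $D\succ0$, then $D^{-1}\succeq I/2\succ a$, and Golden--Thompson gives
\begin{align*}
-\log\det(I-aD)&=\int_0^\infty\tr\big(e^{-v(D^{-1}-a)}-e^{-vD^{-1}}\big)\frac{dv}v\\
&\le\int_0^\infty\tr\big(e^{-vD^{-1}}(e^{va}-I)\big)\frac{dv}v
=-\sum_j\langle e_j,\log(I-\alpha_jD)e_j\rangle .
\end{align*}
The inequality extends to $D\succeq0$ by continuity. Each block of $D$ depends on one Gaussian marginal only. Hence $\E_\nu\log(I-\alpha D)$ is a multiple of the identity that does not depend on $\nu$. By~\eqref{eq:identity},
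\begin{equation}\label{eq:master}
\Psi\le-\kappa+\sum_j\ell(\alpha_j)+\frac\eta2\Theta,\qquad
\ell(\alpha):=-\frac1{2p}\E\tr\log(I-\alpha D)-k\alpha-\frac{\alpha^2}2 .
\end{equation}

By~\eqref{eq:mom2} and the description of the eigenvalues of $D$, we have $\ell(0)=\ell'(0)=0$ and $\ell''(0)=(2+o(1))\e$. Also, $c\le\ell'''\le C$ on $[-3,\e]$, and $\ell'''=2+o(1)$ on $[-6\e,\e]$. In particular, $\ell(\alpha)/\alpha^2$ is increasing. On $[-3,\e]$, it follows that
\begin{equation}\label{eq:ell}
\ell(\alpha)\le C\e\alpha^2-c|\alpha|^3,\qquad
\ell(\alpha)\le\e^3f(\alpha/\e)+o(1)\e\alpha^2,
\end{equation}
where $f(z):=z^2+z^3/3$ for $z\ge-6$ and $f(z):=-z^2$ for $z<-6$.

\subsection*{Step 3: The coupling is nearly Gaussian}

Let $\omega_j$ be the eigenvalues of $S^{-1/2}\Gamma S^{-1/2}$. Gaussians maximize entropy at a given covariance, so $\kappa\ge\frac12\sum_j(\omega_j-1-\log\omega_j)$. Consequently, $\frac\eta2\sum_j(\omega_j-1)\le\kappa/2+Cp\eta^2$. From~\eqref{eq:master} and the first bound in~\eqref{eq:ell},
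\[
-\e^2\le-\frac\kappa2+\sum_j\big(C\e\alpha_j^2+C\e^2|\alpha_j|-c|\alpha_j|^3\big)+C\e^3 .
\]
Thus $\kappa+\sum_j|\alpha_j|^3\le C\e^2$, and therefore
\begin{equation}\label{eq:apriori}
\|a\|\le C\e^{2/3},\qquad \|a\|_\F\le C\e^{1/2},\qquad \|S^{-1/2}\Gamma S^{-1/2}-I\|_\F\le C\sqrt\kappa\le C\e .
\end{equation}

We need similar bounds for $\tilde a:=S^{-1/2}aS^{1/2}$. Put $b:=\e I-a$ and $\tilde b:=S^{-1/2}bS^{1/2}$. By~\eqref{eq:adm}, $\tilde b+\tilde b^\top\succeq0$. Split the spectrum of $S$ into $O(L)$ dyadic intervals, and split all matrices into the corresponding blocks. The following argument applies to both the operator and the Frobenius norm.

If interval $l$ is not below interval $m$, then $\tilde b_{lm}$ has norm at most $\sqrt2$ times that of $b$. This bounds the diagonal blocks of $\tilde b+\tilde b^\top$. Each block of a positive semidefinite matrix is bounded by the geometric mean of the two corresponding diagonal blocks. The remaining blocks of $\tilde b$ are then bounded through $\tilde b_{lm}=(\tilde b+\tilde b^\top)_{lm}-(\tilde b_{ml})^\top$. Summing over the blocks gives
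\begin{equation}\label{eq:atilde}
\|\tilde a\|\le CL^2\e^{2/3},\qquad \|\tilde a\|_\F\le CL^2\e^{1/2}.
\end{equation}

By~\eqref{eq:kappa} and $\|a\|_\F\le\|\tilde a\|_\F$, we have $\kappa''\le C\|\tilde a\|_\F^2$ on $[0,2]$. Since $\kappa(2)\ge0$,
\begin{equation}\label{eq:K}
K:=\kappa(0)\le2\kappa+C\|\tilde a\|_\F^2\le CL^4\e .
\end{equation}
Note that $K=\KL(\nu\|\gamma_\Sigma)+\KL(\gamma_\Sigma\|\gamma_S)$. Note also that $S^{-1/2}g=S^{-1/2}w+\tilde aS^{-1/2}\phi$, where $S^{-1/2}\phi$ has covariance at most $I$. These two facts give
\begin{equation}\label{eq:SigmaS}
\KL(\nu\|\gamma_\Sigma)\le K,\qquad \|\Sigma-S\|_\F\le C\sqrt K,\qquad \|S^{-1/2}\Sigma S^{-1/2}-I\|\le CL^2\e^{2/3}.
\end{equation}

\subsection*{Step 4: The Gaussian prediction}

We work in the coordinates $g_\pm:=(x\pm x')/\sqrt2$, in which $\Sigma=\diag(I+R,I-R)$. A hat on a vector denotes multiplication by $\Sigma^{-1/2}$. Put
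\[
\psi:=\phi-kg,\qquad \Delta:=\E_\nu\,\hat g\hat\psi^\top,\qquad N:=\E_\nu\,\hat\psi\hat\psi^\top+\sigma^2\Sigma^{-1}.
\]
Then
\begin{equation}\label{eq:Shat}
\Sigma^{-1/2}S\Sigma^{-1/2}=k^2I+k(\Delta+\Delta^\top)+N .
\end{equation}
If $\nu$ is replaced by $\gamma_\Sigma$, then $\Delta$ becomes zero, because $\psi(x)$ is orthogonal to linear functions of $x$. Let $N_0$ be the value of $N$ under $\gamma_\Sigma$. We now compute it.

Write $\psi(x)=\zeta(x)x$, where $\zeta:=c_0/h-k$. Expand the $j$th coordinate $\psi_j(x)$ in normalized Hermite polynomials, with coefficients $d_{\mathbf m}$. Then $\sum d_{\mathbf m}^2=\e-\sigma^2$, and only multi-indices with odd $j$th entry occur. Under $\gamma_\Sigma$, distinct coordinates of $\psi(x)$ and $\psi(x')$ are uncorrelated by sign symmetry, while
\[
\E\,\psi_j(x)\psi_j(x')=\sum_{\mathbf m}d_{\mathbf m}^2\rho^{\mathbf m}=\e(1-2u_j)\rho_j,\qquad
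2\e u_j:=\sigma^2+\sum_{\mathbf m}d_{\mathbf m}^2\big(1-\rho^{\mathbf m-1_j}\big).
\]
Here $1_j$ is the $j$th unit multi-index.

By rotational equivariance, the degree-three part of $\psi(x)$ is $b_0\,x(|x|^2-p-2)$ for a scalar $b_0$. A Taylor expansion shows that $\psi_j$ differs from $-x_j(|x|^2-p-2)/(2p)$ by $O(1/p)$ in $L^2$. Hence $b_0=-(1+o(1))/(2p)$. Keeping only these terms gives $2\e u_j\ge2b_0^2\sum_l(1-\rho_l^2)$. Therefore
\begin{equation}\label{eq:u}
(1-s)/3\le u_j\le1/2 .
\end{equation}
We conclude that
\begin{equation}\label{eq:N0}
N_0=\e I-2a_0,\qquad a_0:=\e\diag(z_j^\pm),\qquad z_j^\pm:=\pm\frac{u_j\rho_j}{1\pm\rho_j}.
\end{equation}
Put $\beta:=\e(1-s)/(1-\rho_1)$, so that $\beta\ge\e$. By~\eqref{eq:u}, the entry of $N_0$ with index $(1,-)$ is at least $2\beta/3$.

\subsection*{Step 5: Comparison with the prediction}

We claim that
\begin{equation}\label{eq:compare}
\|\Delta\|_\F\le CL^2\sqrt{\beta K},\qquad \|N-N_0\|\le CL^4\beta\sqrt K,\qquad \|N-N_0\|_\F\le CL^4\beta\sqrt{pK}.
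\end{equation}
Write $\gamma=\gamma_\Sigma$. Since $\KL(\nu\|\gamma)\le K\le1$, every test function $\varphi$ satisfies
\begin{equation}\label{eq:transfer}
|\E_\nu\varphi-\E_\gamma\varphi|\le C\|\varphi\|_{\mathrm{se}}\sqrt K,\qquad
|\E_\nu\varphi-\E_\gamma\varphi|\le\sqrt{2K(\E_\nu\varphi^2+\E_\gamma\varphi^2)},
\end{equation}
where $\|\cdot\|_{\mathrm{se}}$ is the subexponential norm under $\gamma$. The first bound is the entropy inequality $\E_\nu\varphi\le K+\log\E_\gamma e^\varphi$, applied after centering $\varphi$ and scaling it by $\pm c\sqrt K/\|\varphi\|_{\mathrm{se}}$. The second follows from Cauchy--Schwarz and $\int(\sqrt{d\nu}-\sqrt{d\gamma})^2\le K$.

Call an event \emph{negligible} if it has probability at most $Ce^{-cL^2}$ under both laws. Our test functions are bounded by $p^C(1+|g|^2)$, because $\Sigma\succeq\sigma^2I/2$. By the second bound in~\eqref{eq:transfer} and the Gaussian marginals, their restrictions to negligible events contribute at most $p^{-10}\sqrt K$. It thus suffices to bound subexponential norms outside such events. For each fixed matrix $M$, the event $|M\hat g_+|>L\|M\|_\F$ is negligible, again because $x$ and $x'$ are each standard Gaussian.

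Put $\zeta_\pm:=(\zeta(x)\pm\zeta(x'))/2$. The two components of $\psi$ are $\zeta_+g_\pm+\zeta_-g_\mp$. Hence
\begin{equation}\label{eq:psihat}
\hat\psi=\zeta_+\hat g+\zeta_-J_1\hat g_-+\zeta_-J_2\hat g_+
\end{equation}
for fixed matrices with $\|J_1\|\le1$ and $\|J_2\|^2\le2/(1-\rho_1)$. The clipping gives $|\zeta_\pm|\le CL\sqrt\e$ everywhere. Also, $|\zeta_-|\le C|\langle g_+,g_-\rangle|/p$, since $\zeta$ is a Lipschitz function of $|x|^2/p$.

The variable $\xi:=\langle g_+,g_-\rangle/|(I-R)^{1/2}g_+|$ is standard Gaussian under $\gamma$. Outside a negligible event, its denominator is at most $CL\sqrt{p(1-s)}$, and so
\begin{equation}\label{eq:zeta}
|\zeta_-|\,\|J_2\|\le CL\sqrt\beta\,|\xi| .
\end{equation}
It follows that, for each fixed $M$ and outside a negligible event, $|M\hat\psi|$ is subgaussian with constant $CL^2\sqrt\beta\|M\|_\F$. Testing with $\langle e,\hat\psi\rangle^2$ for a unit vector $e$ gives the second bound in~\eqref{eq:compare}. For $\|B\|_\F=1$, testing with $\hat\psi^\top B\hat\psi$, whose modulus is at most $|\hat\psi||B\hat\psi|$, gives the third.

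For the first bound, test with $\hat g^\top B\hat\psi$, where $\|B\|_\F=1$. By~\eqref{eq:psihat}, this is a sum of three quadratic forms in $\hat g$, each multiplied by $\zeta_+$ or $\zeta_-$. We may center these forms under $\gamma$, because $\E_\nu\zeta_\pm=\E_\gamma\zeta_\pm$. The first two terms then have subexponential norm at most $CL\sqrt\e$. By~\eqref{eq:zeta}, the third has modulus at most
\[
CL\sqrt\beta\,|\xi|\,\big(|\hat g_-^\top B_1\hat g_+|+|\hat g_+^\top B_2\hat g_+-\tr B_2|\big),
\]
where $\|B_1\|_\F,\|B_2\|_\F\le1$ and $B_2$ is symmetric. Outside a negligible event, $|B_1\hat g_+|\le L$ and $|B_2\hat g_+|\le L$. There, both terms in the parentheses are subgaussian with constant $CL$. For the first, condition on $\hat g_+$. For the second, let $b_j$ be the eigenvalues of $B_2$, and note that for every real $v$,
\[
\E_\gamma\exp\big(v(\hat g_+^\top B_2\hat g_+-\tr B_2)-v^2|B_2\hat g_+|^2\big)
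=\prod_j\frac{e^{-vb_j}}{\sqrt{1-2vb_j+2v^2b_j^2}}\le e^{Cv^2}.
\]
A product of two subgaussian variables is subexponential. This proves~\eqref{eq:compare}.

Now take operator norms in~\eqref{eq:Shat}. By~\eqref{eq:SigmaS} and~\eqref{eq:compare},
\[
2\beta/3\le\|N_0\|\le CL^2\e^{2/3}+CL^2\sqrt{\beta K}+CL^4\beta\sqrt K .
\]
In view of~\eqref{eq:K}, this forces $\beta\le CL^2\e^{2/3}$. Substituting back into~\eqref{eq:compare}, we obtain
\begin{equation}\label{eq:small}
\|\Delta\|_\F+\|N-N_0\|_\F\le CL^6\e^{1/6}\sqrt K=o(1)\sqrt K .
\end{equation}

\subsection*{Step 6: Identifying the matrix $a$}

Put $\bar a:=\Sigma^{-1/2}a\Sigma^{1/2}$ and $X:=\bar a+\bar a^\top$. Since $\Sigma$ is diagonal,
\[
X_{ij}=a_{ij}\,\frac{\Sigma_{ii}+\Sigma_{jj}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}} .
\]
Hence $\|\bar a\|_\F\le\|X\|_\F\le2\|\bar a\|_\F$ and $\|a-a_0\|_\F\le\frac12\|X-2a_0\|_\F$. By~\eqref{eq:SigmaS}, $\|\bar a\|_\F$ and $\|\tilde a\|_\F$ are comparable. Thus $\|X\|_\F=o(1)$ by~\eqref{eq:atilde}, and $K\le C(\kappa+\|X\|_\F^2)$ by~\eqref{eq:K}.

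We have $\hat w=\hat g-\bar a\hat\phi$ and $\E_\nu\,\hat g\hat\phi^\top=kI+\Delta$. Together with~\eqref{eq:Shat},~\eqref{eq:N0} and~\eqref{eq:small}, these give
\[
\Sigma^{-1/2}\Gamma\Sigma^{-1/2}=I-X+E_1,\qquad \Sigma^{-1/2}S\Sigma^{-1/2}=I-2a_0+E_2,
\]
where $\|E_1\|_\F+\|E_2\|_\F\le o(1)(\sqrt\kappa+\|X\|_\F)$. By~\eqref{eq:apriori}, the two left sides differ by at most $C\sqrt\kappa$ in Frobenius norm. Therefore
\begin{equation}\label{eq:aa0}
\|a-a_0\|_\F\le C\sqrt\kappa+o(1)\|a_0\|_\F,\qquad K\le C(\kappa+\|a_0\|_\F^2).
\end{equation}

\subsection*{Step 7: The cubic}

Define
\[
y_j:=\frac{2u_j\rho_j^2}{1-\rho_j^2},\qquad \mathcal Y:=\e^3\sum_j(y_j+y_j^2).
\]
Then $z_j^++z_j^-=-y_j$ and $z_j^+z_j^-=-u_jy_j/2$. Consequently,
\[
\e\|a_0\|_\F^2=\e^3\sum_j(y_j^2+u_jy_j)\le\mathcal Y .
\]
By~\eqref{eq:u} and the convexity of $v\mapsto v/(1-v)$,
\begin{equation}\label{eq:RY}
\e^3\|R\|_\F^2=\e^3ps\le\e^3(1-s)\sum_j\frac{\rho_j^2}{1-\rho_j^2}\le3\mathcal Y .
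\end{equation}

For $z,z'\le1$, we have $|f(z)-f(z')|\le C(|z|+|z'|)|z-z'|$. By~\eqref{eq:ell}, Hoffman--Wielandt and~\eqref{eq:aa0},
\begin{equation}\label{eq:ellsum}
\sum_j\ell(\alpha_j)\le\e^3\sum_j\big(f(z_j^+)+f(z_j^-)\big)+o(1)(\kappa+\mathcal Y).
\end{equation}

To evaluate $\Theta$, use the identities
\begin{align*}
\tr(S^{-1}\Gamma)-2p&=\tr(\Gamma-S)+\langle I-S,\ S^{-1/2}\Gamma S^{-1/2}-I\rangle,\\
\tr(\Gamma-S)&=-2\langle a,\ k\Sigma+\Sigma^{1/2}\Delta\Sigma^{1/2}\rangle+\E_\nu|a\phi|^2 .
\end{align*}
By~\eqref{eq:SigmaS}, $\|I-S\|_\F\le C(\|R\|_\F+\sqrt K)$. It follows that
\[
\Theta=-2k\langle a,\Sigma-I\rangle+O\big(\kappa+\|a_0\|_\F^2+\|R\|_\F\sqrt\kappa\big).
\]
Moreover, $\langle a_0,\Sigma-I\rangle=\e\sum_j\rho_j(z_j^+-z_j^-)=\e\sum_jy_j$. Using~\eqref{eq:aa0},~\eqref{eq:RY} and $\e^2\|R\|_\F\sqrt\kappa\le\sqrt\e\,(\e^3\|R\|_\F^2+\kappa)$, we arrive at
\begin{equation}\label{eq:theta}
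\frac\eta2\Theta=-t\e^3\sum_jy_j+o(1)(\kappa+\mathcal Y).
\end{equation}

It remains to check, dropping the index $j$, that
\begin{equation}\label{eq:cubic}
f(z^+)+f(z^-)-ty\le-c(y+y^2).
\end{equation}
Note that $0\le z^+\le1/4$. If $z^-<-6$, then $5\le y\le|z^-|$ and the left side is at most $1-y^2-ty$, so~\eqref{eq:cubic} holds. If $z^-\ge-6$, the left side equals
\[
-y\Big[(t-u)-\Big(1-\frac u2\Big)y+\frac{y^2}3\Big].
\]
The discriminant of the bracket is $(1-u/2)^2-\frac43(t-u)$, which is convex in $u$. For $t\ge0.95$, it is at most $-4/15$ at $u=0$ and at most $-3/80$ at $u=1/2$. The bracket is therefore at least $c(1+y)$ for all $u\in[0,1/2]$ and $y\ge0$. This proves~\eqref{eq:cubic}.

Combining~\eqref{eq:master},~\eqref{eq:ellsum},~\eqref{eq:theta} and~\eqref{eq:cubic} gives
\[
\Psi\le-(1-o(1))\kappa-(c-o(1))\mathcal Y .
\]
The proposition now follows from~\eqref{eq:RY}. \hfill$\square$

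\end{document}
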